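\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\Exp}[1]{\mathrm{E}[#1]}
\newcommand{\Cov}[1]{\mathrm{Cov}[#1]}
\newcommand{\tr}{\mathrm{trace}}
\newcommand{\bl}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Om}{\bs{\Omega}}
\newcommand{\tOm}{\tilde{\bs{\Omega}}}
\newcommand{\tom}{\tilde{\omega}}

\begin{document}

\title{\bf A short proof of the criterion for subscedastic weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the errors of a linear model have unequal variances, weighting the observations can improve on ordinary least squares even if the weights are wrong. Bryan, Zhou and Li determined which fixed weights are at least as efficient as equal weights for every design, and called them subscedastic. Their proof reduces an arbitrary regressor to one with two non-zero entries and then studies the roots of a cubic. In this article, we prove the same theorem without either step. The difference of the two variances is written as a sum containing a free constant. One choice of the constant gives necessity, and another gives sufficiency by making every summand non-positive. We also recover the extension to several regressors, and show by an example that its total variance version needs a restriction on the design.
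\end{abstract}

\section{Introduction}\label{sec:intro}

The weights used in a regression analysis are seldom the correct ones, so it is useful to know how wrong they may be before it becomes better not to weight at all. Consider the linear model
\begin{equation*}
    \bl{y} = \bl{X}\bs{\beta} + \bs{\varepsilon}, \qquad \Exp{\bs{\varepsilon}} = \bl{0}, \qquad \Cov{\bs{\varepsilon}} = \Om = \mathrm{diag}(\omega_1, \dots, \omega_n),
\end{equation*}
where $\bl{X} \in \mathbb{R}^{n \times p}$ has rank $p$ and $\Om$ belongs to the set $\mathcal{D}_+^n$ of diagonal matrices with positive diagonal entries. A fixed working covariance $\tOm = \mathrm{diag}(\tom_1, \dots, \tom_n) \in \mathcal{D}_+^n$ supplies the weights $\bs{\Phi} = \tOm^{-1} = \mathrm{diag}(\phi_1, \dots, \phi_n)$. The resulting \textit{feasible weighted least squares (FLS) estimate} $(\bl{X}^\top \bs{\Phi} \bl{X})^{-1} \bl{X}^\top \bs{\Phi} \bl{y}$ has covariance matrix
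\begin{equation*}
    H_{\bl{X}}(\tOm, \Om) = (\bl{X}^\top \bs{\Phi} \bl{X})^{-1} \bl{X}^\top \bs{\Phi} \Om \bs{\Phi} \bl{X} (\bl{X}^\top \bs{\Phi} \bl{X})^{-1}.
\end{equation*}
The choice $\tOm = \bl{I}_n$ gives the \textit{ordinary least squares (OLS) estimate}.

The best choice is $\tOm = \Om$ \citep{aitken}, and \cite{bloomfield} and \cite{knott} bounded the loss from using OLS in its place. For incorrect weights, \cite{szroeter} studied finite-sample efficiency and \cite{romano} developed large-sample inference. \cite{bryan} asked which weights never lose to OLS in generalized variance. That is, they sought a description of the \textit{subscedastic set}
\begin{equation*}
    \mathcal{C}^p_{\Om} = \{ \tOm \in \mathcal{D}_+^n : |H_{\bl{X}}(\tOm, \Om)| \leq |H_{\bl{X}}(\bl{I}_n, \Om)| \text{ for all } \bl{X} \in \mathbb{R}^{n \times p} \text{ of rank } p \},
\end{equation*}
where $|\cdot|$ is the determinant. Their main theorem describes $\mathcal{C}^1_{\Om}$ by inequalities between pairs of variances, and the case $p > 1$ follows from it.

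Their proof, which is the only earlier one we know of, has two stages. A lemma first shows that it is enough to consider regressors with at most two non-zero entries. It removes entries one at a time, using different perturbations for supports of size three, four, and more than four. The two-entry problem is then settled by factoring a cubic polynomial and locating its third root in several cases. Tied variances are left to a continuity argument.

In this article, we prove both directions from a one-line identity. The sufficiency argument applies directly to an arbitrary regressor, so nothing takes the place of the reduction lemma. No cubic appears, ties are allowed throughout, and no outside result is used. The device we rely on is classical: subtract a multiple of a sum that vanishes, so that all remaining terms have one sign. It gives standard proofs of the lemma of \cite{neyman} and of Chebyshev's covariance inequality; see \cite{schmidt} for that inequality and \cite{egozcue} for non-monotone variants. \cite{bryan} apply Chebyshev's inequality to two separate covariances to obtain a condition that is sufficient but not necessary (their Proposition 1). Our observation is that a single use of the device, after factoring a difference of squares, gives the exact condition. The use of two-entry regressors for necessity is theirs.

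Section \ref{sec:char} explains the argument and states the results. Section \ref{sec:disc} discusses other measures of variance. Complete proofs are in Appendix \ref{asec:proofs}.

\section{Characterization of subscedastic weights}\label{sec:char}

Take a single regressor, scaled to be a unit vector $\bl{u}$, and let $m = \sum_k u_k^2 \phi_k$ be its mean weight. The FLS variance minus the OLS variance is $m^{-2}$ times
\begin{equation*}
    \sum_{k=1}^n u_k^2 (\phi_k - m)\, a_k, \qquad \text{where } a_k = (\phi_k + m)\omega_k.
\end{equation*}
The coefficients $u_k^2(\phi_k - m)$ add to zero. The sum is therefore non-positive as soon as $a_j \leq a_i$ whenever $\phi_i < m \leq \phi_j$. Only observations on opposite sides of the mean weight need to be compared, and $a_k$ need not be monotone in $\phi_k$.

For such a pair, the requirement reads $(\phi_j + m)/(\phi_i + m) \leq \omega_i/\omega_j$. The left side increases to $(1 + \tom_i/\tom_j)/2$ as $m$ decreases to $\phi_i$, which accounts for the upper bound in the criterion.

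\begin{theorem}[\citealp{bryan}, Theorem 1]\label{thm:main}
Let $\Om, \tOm \in \mathcal{D}_+^n$. Then $\tOm \in \mathcal{C}^1_{\Om}$ if and only if
\begin{equation}\label{eq:main}
    1 \leq \frac{\tom_i}{\tom_j} \leq 2\frac{\omega_i}{\omega_j} - 1 \qquad \text{for all } i, j \text{ with } \omega_i \geq \omega_j.
\end{equation}
\end{theorem}

The same criterion governs several regressors. For completeness we include the deduction, which condenses the change of basis arguments in Corollaries 1 and 2 of \cite{bryan}.

\begin{corollary}\label{cor:multi}
Let $\Om, \tOm \in \mathcal{D}_+^n$ and $1 \leq p < n$. Each of the following is equivalent to \eqref{eq:main}:
\begin{enumerate}
    \item[(a)] $\tOm \in \mathcal{C}^p_{\Om}$;
    \item[(b)] $\tr[H_{\bl{U}}(\tOm, \Om)] \leq \tr[H_{\bl{U}}(\bl{I}_n, \Om)]$ for all $\bl{U} \in \mathbb{R}^{n \times p}$ with $\bl{U}^\top \bl{U} = \bl{I}_p$.
\end{enumerate}
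\end{corollary}

Non-diagonal covariances with a common orthogonal matrix of eigenvectors $\bl{V}$ are covered as well, because replacing $(\bl{y}, \bl{X})$ by $(\bl{V}^\top \bl{y}, \bl{V}^\top \bl{X})$ makes both diagonal without changing either estimate.

\section{Discussion}\label{sec:disc}

The proof is short because, once the mean weight is fixed, the variance difference is linear in $u_1^2, \dots, u_n^2$. The free constant acts as a Lagrange multiplier for the constraint on the mean weight. Since a suitable value can be written down, no optimization is needed.

Some care is required with measures other than the generalized variance. Corollary 2 of \cite{bryan} states the inequality in (b) for all designs, although its proof treats designs with orthonormal columns. Their Section 6 also conjectures that \eqref{eq:main} is the exact condition for the relative trace $p^{-1}\tr[H_{\bl{X}}(\tOm, \Om) H_{\bl{X}}(\bl{I}_n, \Om)^{-1}]$ to be at most one for all designs. A straight line fitted to three points shows that neither extension holds.

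\begin{proposition}\label{prop:example}
Let
\begin{equation*}
    \Om = \mathrm{diag}(1, 2, 100), \qquad \tOm = \mathrm{diag}(1, 2, 2), \qquad \bl{X} = \begin{bmatrix} 10 & 1 \\ 10 & -1 \\ 10 & 0 \end{bmatrix},
\end{equation*}
and write $\tilde{\bl{H}} = H_{\bl{X}}(\tOm, \Om)$ and $\bl{H} = H_{\bl{X}}(\bl{I}_3, \Om)$. Then \eqref{eq:main} holds, but $\tr[\tilde{\bl{H}}] > \tr[\bl{H}]$ and $\frac{1}{2}\tr[\tilde{\bl{H}} \bl{H}^{-1}] > 1$.
\end{proposition}

With several regressors, subscedastic weights thus never increase the generalized variance, but they can increase the variance of an individual coefficient.

\appendix

\section{Proofs}\label{asec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Rescaling the regressor multiplies both variances by the same factor, so we may take it to be a unit vector $\bl{u}$. Put $m = \sum_k u_k^2 \phi_k > 0$ and $a_k = (\phi_k + m)\omega_k$, where $\phi_k = 1/\tom_k$. Since $\sum_k u_k^2(\phi_k - m) = 0$, for every real $c$ we have
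\begin{equation}\label{eq:identity}
\begin{aligned}
    m^2\{H_{\bl{u}}(\tOm, \Om) - H_{\bl{u}}(\bl{I}_n, \Om)\}
    &= \sum_{k} u_k^2 (\phi_k^2 - m^2)\omega_k \\
    &= \sum_{k} u_k^2 (\phi_k - m)(a_k - c).
\end{aligned}
\end{equation}

($\implies$) Let $\tOm \in \mathcal{C}^1_{\Om}$, and consider any pair with $\tom_i > \tom_j$. Every $m \in (\phi_i, \phi_j)$ arises from a unit vector whose non-zero entries are exactly $u_i$ and $u_j$. With $c = a_i$, only the $j$th summand of \eqref{eq:identity} remains, so $a_j \leq a_i$. Letting $m \downarrow \phi_i$ gives $(\phi_j + \phi_i)\omega_j \leq 2\phi_i\omega_i$, and hence
\begin{equation*}
    1 < \frac{\tom_i}{\tom_j} \leq 2\frac{\omega_i}{\omega_j} - 1.
\end{equation*}
In particular, $\tom_i > \tom_j$ forces $\omega_i > \omega_j$. The contrapositive, with $i$ and $j$ exchanged, is the lower bound in \eqref{eq:main}. The upper bound has just been proved when $\tom_i > \tom_j$, and it is immediate from $\omega_i \geq \omega_j$ when $\tom_i = \tom_j$.

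($\impliedby$) Assume \eqref{eq:main}, and let $\bl{u}$ be any unit vector. If $\phi_i < m \leq \phi_j$, then $\tom_i > \tom_j$, so the lower bound in \eqref{eq:main} rules out $\omega_j \geq \omega_i$. The upper bound then gives
\begin{equation*}
    \frac{\phi_j + m}{\phi_i + m} = 1 + \frac{\phi_j - \phi_i}{\phi_i + m} \leq 1 + \frac{\phi_j - \phi_i}{2\phi_i} = \frac{1}{2}\left(1 + \frac{\tom_i}{\tom_j}\right) \leq \frac{\omega_i}{\omega_j},
\end{equation*}
that is, $a_j \leq a_i$. Take $c = \max\{a_j : \phi_j \geq m\}$; the set is non-empty because $m$ is an average of the $\phi_k$. Then $a_k \leq c$ when $\phi_k \geq m$, and $a_k \geq c$ when $\phi_k < m$. Every summand in the last line of \eqref{eq:identity} is non-positive, so $\tOm \in \mathcal{C}^1_{\Om}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:multi}}

\begin{proof}
Assume \eqref{eq:main}. For (a), the ratio
\begin{equation*}
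    R(\bl{X}) = \frac{|H_{\bl{X}}(\tOm, \Om)|}{|H_{\bl{X}}(\bl{I}_n, \Om)|} = \frac{|\bl{X}^\top \bs{\Phi}\Om\bs{\Phi} \bl{X}|\,|\bl{X}^\top \bl{X}|^2}{|\bl{X}^\top \bs{\Phi} \bl{X}|^2\,|\bl{X}^\top \Om \bl{X}|}
\end{equation*}
is unchanged when $\bl{X}$ is replaced by $\bl{X}\bl{A}$ with $\bl{A}$ invertible. Two positive definite matrices can be diagonalized by one congruence, so we may assume that $\bl{X}^\top \bs{\Phi} \bl{X}$ and $\bl{X}^\top \Om \bl{X}$ are diagonal. Hadamard's inequality, $|\bl{B}| \leq \prod_k B_{kk}$ for positive definite $\bl{B}$, applies to both determinants in the numerator (see \citealp{horn}, Chapter 7, for these two facts). Writing $\bl{x}_1, \dots, \bl{x}_p$ for the columns of $\bl{X}$, we obtain $R(\bl{X}) \leq \prod_k R(\bl{x}_k)$, which is at most one by Theorem \ref{thm:main}.

For (b), both traces are unchanged when $\bl{U}$ is replaced by $\bl{U}\bl{Q}$ with $\bl{Q}$ orthogonal, so we may assume that $\bl{U}^\top \bs{\Phi} \bl{U}$ is diagonal. The $k$th diagonal entries of the two covariance matrices are then $H_{\bl{u}_k}(\tOm, \Om)$ and $H_{\bl{u}_k}(\bl{I}_n, \Om)$, where $\bl{u}_k$ is the $k$th column of $\bl{U}$. Apply Theorem \ref{thm:main} and sum over $k$.

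Conversely, suppose that \eqref{eq:main} fails. The necessity argument for Theorem \ref{thm:main} used only unit vectors with two non-zero entries, so some such $\bl{u}$ has $H_{\bl{u}}(\tOm, \Om) > H_{\bl{u}}(\bl{I}_n, \Om)$. Form $\bl{U}$ by appending to $\bl{u}$ any $p - 1 \leq n - 2$ distinct standard basis vectors $\bl{e}_k$ with $u_k = 0$. The columns have disjoint supports, so both covariance matrices are diagonal, and $\bl{e}_k$ contributes the same entry $\omega_k$ to each. Hence (a) and (b) both fail.
\end{proof}

\subsection{Proof of Proposition \ref{prop:example}}

\begin{proof}
For $(i,j) = (2,1), (3,1), (3,2)$, the ratios $\tom_i/\tom_j$ are $2, 2, 1$ and the upper bounds are $3, 199, 99$, so \eqref{eq:main} holds. The OLS estimates of the two coefficients are $(y_1 + y_2 + y_3)/30$ and $(y_1 - y_2)/2$, which gives $H_{11} = 103/900$ and $H_{22} = 3/4$. The FLS weights are proportional to $(2,1,1)$, and the FLS estimate of the second coefficient is $(6y_1 - 5y_2 - y_3)/11$. Therefore
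\begin{equation*}
    \tilde{H}_{22} = \frac{36 + 50 + 100}{121} > \frac{3}{2} > \tr[\bl{H}],
\end{equation*}
which proves the first inequality. The eigenvalues of $\tilde{\bl{H}}\bl{H}^{-1}$ are positive, and the largest is
\begin{equation*}
    \max_{\bl{v} \neq \bl{0}} \frac{\bl{v}^\top \tilde{\bl{H}} \bl{v}}{\bl{v}^\top \bl{H} \bl{v}} \geq \frac{\tilde{H}_{22}}{H_{22}} > 2,
\end{equation*}
which proves the second.
\end{proof}

\end{document}
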